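# Efficiency of Gaussian Mixture Maximum Likelihood in Independent Component Analysis under Finite Fisher Information and Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent component analysis recovers hidden independent sources from observed linear mixtures. Eloyan and Ghosh (2011) proposed to estimate the unmixing matrix and the source densities together, by maximizing a likelihood over gaussian mixtures with constrained moments. Their consistency theorem assumes that the fitted densities converge, and gives no rate. This paper obtains the limit distribution in the square, noise free model with at most one gaussian source. The sources need only have finite Fisher information and finite fourth moments. With $T$ observations, let the mixture bandwidth $\sigma_T$ be nonrandom and tend to zero no faster than $T^{-\kappa}$ for some $\kappa<1/4$. Let the knots be free or lie on a fine enough grid. Then the global maximizer, with its rows rescaled to give unit sample variances, is $\sqrt T$-consistent, asymptotically normal and semiparametrically efficient. The profile likelihood ratio statistic has a chi-squared limit. If all moments are finite, any $\kappa<1/3$ is allowed. Strong consistency is proved for source densities with finite variance and entropy, whenever $\sigma_T\to0$ and $T\sigma_T\to\infty$.

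Keywords: Mixture Density Estimation; Profile Likelihood; Semiparametric Efficiency; Source Separation

## 1 Introduction

Multichannel recordings are often well described as superpositions of unobserved signals that arise independently of one another. Independent component analysis (ICA) uses this independence to undo the superposition. The source distributions are rarely known, so the problem is semiparametric: the parameter of interest is a matrix, and the nuisance parameter is a list of densities.

We observe independent copies $X_1,\ldots,X_T$ of

$$X=\mu_0+AS, \tag{1}$$

where $\mu_0\in\mathbb R^m$, $A$ is a nonsingular $m\times m$ matrix, $m\ge2$, and $S=(s_1,\ldots,s_m)$ has independent coordinates with densities $f_1,\ldots,f_m$. The target is the unmixing matrix $W_0=A^{-1}$.

A natural approach is to maximize a likelihood over the matrix and the densities at once. Hastie and Tibshirani (2003) used splines for this, and Boscolo et al. (2004) used kernel estimates. Eloyan and Ghosh (2011) used gaussian location mixtures, the sieve of Geman and Hwang (1982), constrained to have mean zero and variance one. Their main result (their Theorem 3.1) states that the estimate of $W_0$ converges almost surely. It assumes bounded nongaussian densities with finite entropy and distinct positive third moments. It also assumes that the fitted densities converge in Kullback-Leibler divergence. Samworth and Yuan (2012) later proved consistency of maximum likelihood over log-concave densities, even when that shape is misspecified.

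Rates and efficiency have mostly been obtained by other methods. Samarov and Tsybakov (2004) and Chen and Bickel (2005) gave $\sqrt T$-consistent estimators, and Laplante et al. (2026) analyze a Wasserstein contrast that needs no smooth densities. The rank procedures of Ilmonen and Paindaveine (2011) and Hallin and Mehta (2015) are efficient at chosen reference densities. Starck (2025) obtains efficiency from optimally weighted characteristic functions, under regularity conditions.

The closest result is that of Chen and Bickel (2006), who solve an estimated efficient score equation. They identify finite variance and finite Fisher information as the minimal conditions for discussing efficiency. Their theorem additionally assumes bounded density derivatives, uniform laws of large numbers, bounds on the third derivatives of the scores, and a starting value that converges fast enough. They remark that they believe their technical conditions to be far from necessary.

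We show that the gaussian mixture likelihood is efficient with no smoothness condition beyond finite Fisher information. We assume fourth moments, which cannot be avoided when the scale of $W_0$ is fixed by unit variances. (Chen and Bickel fix the scale by a median and do not need them.) We know of no published efficiency theorem for a global likelihood maximizer in ICA that covers all such densities.

The usual theory of sieves and profile likelihoods (Shen, 1997; Murphy and van der Vaart, 2000) relies on approximation rates or Donsker conditions. Here the bandwidth may vanish arbitrarily slowly and the true score is only square integrable, so we argue differently. First, the optimality conditions of the fitted mixture force its score to converge in mean square. Second, the density fitted along a fixed direction depends only on the projected sample. Conditionally on that sample, the gradient of the profile likelihood is a sum of independent terms. A Sobolev inequality then makes the resulting bounds uniform in the direction.

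Section 2 recalls identifiability and the information bound. Section 3 defines the estimator and states the main results, and Section 4 treats the fitted score. The proofs are in the appendices.

## 2 Parameter Identifiability and the Information Bound

We use the following conditions, for $j=1,\ldots,m$.

- **(C1)** Model (1) holds, $Es_j=0$, $Es_j^2=1$, and at most one source is gaussian.
- **(C2)** $\int f_j|\log f_j|<\infty$.
- **(C3)** $f_j$ is absolutely continuous, and its score $\psi_j=-f_j'/f_j$ satisfies $J_j=E\psi_j(s_j)^2<\infty$.
- **(C4)** $E|s_j|^q<\infty$ for some $q\ge4$.

Under (C1) and (C3), $f_j$ is bounded, so (C2) holds. Integration by parts gives $E\psi_j(s_j)=0$, $Es_j\psi_j(s_j)=1$ and

$$Ev'(s_j)=Ev(s_j)\psi_j(s_j) \tag{2}$$

for bounded $C^1$ functions $v$ with bounded derivative. Hence $J_j\ge1$, with equality only for a gaussian source, and $J_jJ_k>1$ for $j\ne k$.

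Identifiability is a known consequence of the Darmois-Skitovich theorem.

**Theorem 2.1** (Comon, 1994). *Assume (C1). If an $m\times m$ matrix $B$ has rows of unit length and $BS$ has independent coordinates, then $B$ is a signed permutation matrix.*

Define the random matrix $\Xi(S)$ by

$$\Xi_{jj}=-\frac{s_j^2-1}{2},\qquad \Xi_{jk}=-\frac{J_k\psi_j(s_j)s_k-\psi_k(s_k)s_j}{J_jJ_k-1}\quad(j\ne k). \tag{3}$$

The next calculation goes back to Amari and Cardoso (1997); see also Chen and Bickel (2006). Appendix A verifies it under our conditions.

**Proposition 2.2.** *In the model given by (C1), (C3) and (C4), with $\mu_0$ unknown, the efficient influence function for $W_0$ is $\Xi(S)W_0$. If (C4) is dropped and some $Es_j^4$ is infinite, there is no finite information bound.*

## 3 The Mixture Likelihood and Its Maximizer

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, where $\sigma=\sigma_T\le1/4$ is nonrandom. Let $\mathcal F_\sigma$ consist of the mixtures $G*\phi_\sigma$ with mean zero and variance one. We maximize

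$$T\log|\det W|+\sum_{i=1}^T\sum_{j=1}^m\log g_j\{w_j\cdot(X_i-\mu)\} \tag{4}$$

over nonsingular $W$ with rows $w_j$, over $\mu\in\mathbb R^m$, and over $g_j\in\mathcal F_\sigma$. This is the criterion of Eloyan and Ghosh, with a location parameter and with the knots left free. Their constraints on third moments serve to choose signs and an order, which do not affect (4). Prespecified knots are treated in Corollary 3.3.

For $y\in\mathbb R^T$, let $\ell(y)$ be the supremum of $\sum_i\log g(y_i)$ over all shifts and rescalings $g$ of members of $\mathcal F_\sigma$. A density attaining it is called a *fit* to $y$. Maximizing (4) over everything except the directions of the rows gives the profile loglikelihood

$$L(W)=T\log|\det W|+\sum_{j=1}^m\ell(w_j\cdot X_1,\ldots,w_j\cdot X_T).$$

It is unchanged when rows are rescaled or permuted. For $T>2m$, all these suprema are almost surely attained, as is that of $L$ (Appendix B).

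Given nonrandom $e_T\ge0$, call an estimator $\widehat W$ an *$e_T$-maximizer* if $L(\widehat W)\ge\max L-e_T$ and each sample $(\widehat w_j\cdot X_i)_{i\le T}$ has variance one. Let $\widehat\omega_j$ be the standard deviation of a fit to this sample, and let $\widehat f_j\in\mathcal F_\sigma$ be the standardized fit. Put $\widetilde W=\mathrm{diag}(1/\widehat\omega_j)\widehat W$. The joint maximizers of (4) correspond to the pairs $(\widetilde W,\widehat f)$ with $e_T=0$.

**Theorem 3.1.** *Assume (C1) and (C2). Let $\sigma_T\to0$, $T\sigma_T\to\infty$ and $e_T=o(T)$. For any $e_T$-maximizer, after a signed permutation of its rows, almost surely*

$$\widehat W\to W_0,\qquad \widetilde W\to W_0,\qquad \int|\widehat f_j-f_j|\to0\quad(j=1,\ldots,m).$$

Convergence of the fitted densities is now a conclusion. If the third moments exist and $0<Es_1^3<\cdots<Es_m^3$, the strong law shows that the correct signed permutation is eventually the one making the sample third moments positive and increasing. From now on the rows are arranged as in Theorem 3.1.

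For a matrix $H=(h_{jk})$ with zero diagonal and Euclidean norm $|H|$, put

$$\mathcal J(H)=\sum_{j\ne k}(J_jh_{jk}^2+h_{jk}h_{kj}),\qquad \Delta_{jk}=\frac1{\sqrt T}\sum_{i=1}^T\psi_j(s_{ij})s_{ik},$$

where $S_i=(s_{i1},\ldots,s_{im})$ is the source vector of $X_i$. Our main result follows.

**Theorem 3.2.** *Assume (C1), (C3) and (C4). Suppose that $\sigma_T\to0$ and that $\sigma_T\ge T^{-\kappa}$ for large $T$, where*

$$0<\kappa<\kappa_q=\min\Big\{\frac12-\frac1q,\ \frac q{3q+2}\Big\}.$$

*Let $\widehat W$ be an $e_T$-maximizer with $e_T\to0$.*

*(a) For every $r_T\to0$, uniformly over $H$ with zero diagonal and $|H|\le r_T$,*

$$L\{(I+H)W_0\}-L(W_0)=-\sqrt T\sum_{j\ne k}h_{jk}\Delta_{jk}-\frac T2\mathcal J(H)+o_P(1+T|H|^2).$$

*(b) The estimator is asymptotically normal, regular and semiparametrically efficient, with*

$$\sqrt T(\widehat WA-I)=\frac1{\sqrt T}\sum_{i=1}^T\Xi(S_i)+o_P(1).$$

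*In particular, entry $(j,k)$ with $j\ne k$ has limiting variance $J_k/(J_jJ_k-1)$.*

*(c) $2\{L(\widehat W)-L(W_0)\}$ converges in distribution to $\chi^2_{m(m-1)}$.*

*(d) If $\widehat\psi_j$ is the score of the fit to $(\widehat w_j\cdot X_i)_{i\le T}$, then $T^{-1}\sum_i\widehat\psi_j(\widehat w_j\cdot X_i)^2\to J_j$ in probability.*

Notice that $\kappa_4=1/4$ and that $\kappa_q\to1/3$ as $q\to\infty$. The familiar bandwidth $T^{-1/5}$ is therefore always allowed, as is any that vanishes more slowly. Parts (c) and (d) give confidence regions and standard errors for the unmixing directions.

**Corollary 3.3.** *Restrict each $g_j$ in (4) to finite mixtures in $\mathcal F_\sigma$ with knots in $d_T\mathbb Z$. Take any estimate within a nonrandom $o(1)$ of the restricted supremum, and rescale its rows to unit sample variance to obtain $\widehat W$. If $d_T=o(\sigma_T)$, then $\widehat W$ is an $o(T)$-maximizer, as Theorem 3.1 requires. If $d_T=o(\sigma_T/\sqrt T)$, it is an $o(1)$-maximizer, as Theorem 3.2 requires.*

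The proofs are in Appendices C, E and F.

## 4 The Score of a Fitted Mixture

We first give a deterministic lemma. It starts from the gradient condition of Lindsay (1983), adapted to the variance constraint. Without that constraint, the lower bound on the fitted density appears in Jiang and Zhang (2009), and the second order condition behind (i) is familiar from deterministic annealing (Rose, 1998).

**Lemma 4.1.** *Let $\widehat g$ be a fit to $y$, with mean $\mu$, standard deviation $\omega$, bandwidth $\beta=\sigma\omega$ and score $\widehat\psi=-\widehat g'/\widehat g$. Let $P_T$ denote averaging over $y_1,\ldots,y_T$, and put $\gamma=\beta^2P_T(\widehat\psi'-\widehat\psi^2)$. Then $\widehat g$ is a finite mixture, and the following hold.*

*(i) $0\le\gamma\le1$. In particular $P_T\widehat\psi^2\le P_T\widehat\psi'$.*

*(ii) The standard deviation of the sample is at least $(1-2\sigma)\omega$, and at least a quarter of the $y_i$ lie within $3\omega$ of $\mu$.*

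*(iii) $\widehat g(y_i)\ge\phi_\beta(0)\,T^{-1}\{1+(y_i-\mu)^2/\omega^2\}^{-1}$.*

*(iv) For $v\in C_c^\infty(\mathbb R)$ and an absolute constant $C$,*

$$|P_T(v\widehat\psi-v')|\le C\{\sqrt\gamma\,\|v\|_\infty/\omega+\gamma\|v'\|_\infty+\beta\|v''\|_\infty\}.$$

Part (i) will bound the norm of $\widehat\psi$ by that of the true score, and part (iv) will identify its weak limit. We combine them through the integration by parts formula for squared score error (Cox, 1985).

Fix $j$ and drop it from $s_j,f_j,\psi_j,J_j$. Let $z\in\mathbb R^{m-1}$ collect the other sources. For $h\in\mathbb R^{m-1}$ put $y_i(h)=s_i+h\cdot z_i$. Let $P_{T,h}$ denote averaging over this sample, and let $\widehat\psi_h$ be the score of a fit to it.

**Theorem 4.2.** *Under the conditions of Theorem 3.2, let $r_T\to0$ and $v\in C_c^\infty(\mathbb R)$. Uniformly in $|h|\le r_T$ and in the choice of fit,*

$$P_{T,h}(\widehat\psi_h-v)^2\le E(\psi-v)^2(s)+o_P(1),\qquad P_{T,h}\widehat\psi_h^2=J+o_P(1),$$

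*and $\max_i|\widehat\psi_h\{y_i(h)\}|=O_P(\sqrt{\log T}/\sigma_T)$.*

The proofs are in Appendices B and D.

## 5 Conclusion and Discussions

Maximizing the constrained gaussian mixture likelihood estimates the unmixing directions efficiently, over a wide range of bandwidths, for all identifiable sources with finite Fisher information and fourth moments. The densities may be skewed or multimodal and may vanish on intervals.

The results concern global or nearly global maximizers, and do not show that a particular algorithm finds one. For the row lengths of $\widetilde W$ we prove only consistency, which is why Theorem 3.2 rescales by the sample variance. For sources with infinite Fisher information we also prove only consistency. We have not shown that $\kappa_q$ is sharp. Additive noise, an unknown number of sources and general data-driven bandwidths are not covered.

## References

S.-I. Amari and J.-F. Cardoso. Blind source separation: semiparametric statistical approach. *IEEE Trans. Signal Process.*, 45:2692–2700, 1997.

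R. Boscolo, H. Pan, and V.P. Roychowdhury. Independent component analysis based on nonparametric density estimation. *IEEE Trans. Neural Netw.*, 15:55–65, 2004.

A. Chen and P.J. Bickel. Consistent independent component analysis and prewhitening. *IEEE Trans. Signal Process.*, 53:3625–3632, 2005.

A. Chen and P.J. Bickel. Efficient independent component analysis. *Ann. Statist.*, 34:2825–2855, 2006.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

D.D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.*, 37:271–288, 1985.

A. Eloyan and S.K. Ghosh. A semiparametric approach to source separation using independent component analysis. Technical Report 2635, Department of Statistics, NC State University, 2011.

S. Geman and C.-R. Hwang. Nonparametric maximum likelihood estimation by the method of sieves. *Ann. Statist.*, 10:401–414, 1982.

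M. Hallin and C. Mehta. R-estimation for asymmetric independent component analysis. *J. Amer. Statist. Assoc.*, 110:218–232, 2015.

T. Hastie and R. Tibshirani. Independent components analysis through product density estimation. *Advances in Neural Information Processing Systems 15*, 2003.

I.A. Ibragimov and R.Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

P. Ilmonen and D. Paindaveine. Semiparametrically efficient inference based on signed ranks in symmetric independent component models. *Ann. Statist.*, 39:2448–2476, 2011.

W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37:1647–1684, 2009.

F. Laplante, C. Ambroise, and P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.

B.G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11:86–94, 1983.

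S.A. Murphy and A.W. van der Vaart. On profile likelihood. *J. Amer. Statist. Assoc.*, 95:449–465, 2000.

K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE*, 86:2210–2239, 1998.

A. Samarov and A. Tsybakov. Nonparametric independent component analysis. *Bernoulli*, 10:565–582, 2004.

R.J. Samworth and M. Yuan. Independent component analysis via nonparametric maximum likelihood estimation. *Ann. Statist.*, 40:2973–3002, 2012.

X. Shen. On methods of sieves and penalization. *Ann. Statist.*, 25:2555–2591, 1997.

V. Starck. Estimation of independent component analysis systems. arXiv:2511.04273, 2025.

A.W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

W.H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23:339–362, 1995.

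## Appendix A: Proof of Proposition 2.2 in Section 2

By equivariance we take $A=I$ and $\mu_0=0$ in all the appendices. We write $p=\prod_jf_j$ for the density of $S$. Positive constants $c,C$ may change from line to line and do not depend on $T$.

*Proof.* Let $\chi_j$ be a function in $C_c^\infty$ minus its mean under $f_j$. Let $B_t$ be the product, in a fixed order, of the shears $I+th_{jk}E_{jk}$, $j\ne k$, where $E_{jk}$ is a matrix unit. Give the sources the densities $f_j(1+t\chi_j)$ and mix them by $B_t^{-1}$. After the sources are restandardized, this path lies in the model for small $t$.

Each shear acts on $L^2(\mathbb R^m)$ as a strongly continuous unitary group. Since $J_jEs_k^2<\infty$, $\sqrt p$ is in the domain of its generator $s_k\partial_j$. The path is therefore differentiable in quadratic mean, with score

$$\sum_j\chi_j(s_j)-\sum_{j\ne k}h_{jk}\psi_j(s_j)s_k.$$

The derivative of its unmixing matrix has off-diagonal entries $h_{jk}$ and diagonal entries $-E\{\chi_j(s_j)s_j^2\}/2$.

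The variables $\psi_j(s_j)s_k$ are uncorrelated with all square integrable functions of a single source. The pair $\{\psi_j(s_j)s_k,\psi_k(s_k)s_j\}$ has variances $J_j,J_k$ and covariance one, and different pairs are uncorrelated. It follows that the derivative equals the covariance of $\Xi$ with the score. Under (C4) the entries of $\Xi$ lie in the closed span of these scores, which proves the first claim. If $Es_j^4=\infty$, then $E\{\chi_j(s_j)s_j^2\}$ is unbounded over $E\chi_j^2\le1$, which proves the second. □

## Appendix B: Existence of the Maximizer and Proof of Lemma 4.1 in Section 4

*Existence.* The densities allowed in $\ell$ are exactly the $G*\phi_\beta$ with $\beta>0$ and $\mathrm{var}(G)\le(\sigma^{-2}-1)\beta^2$. Indeed, equality can be reached by moving a gaussian factor from $\phi_\beta$ into $G$. Projecting $G$ onto an interval containing the data does not increase its variance or decrease the likelihood. If $G$ has mean $\mu$, Chebyshev's inequality gives

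$$(G*\phi_\beta)(x)\le\beta^{-1}\min\{1,\ C_\sigma\beta^2/(x-\mu)^2\}.$$

Suppose every value occurs fewer than $T/2$ times in $y$. Whatever $\mu$ is, more than half of the $y_i$ then lie at least a fixed distance from it. So the loglikelihood tends to $-\infty$ as $\beta\to0$ or $\beta\to\infty$, locally uniformly in $y$.

Near such a $y$, the supremum may thus be taken over a fixed compact set of pairs $(G,\beta)$. Consequently fits exist and can be chosen measurably, and $\ell$ is locally Lipschitz. Almost surely no hyperplane contains more than $m$ observations, so for $T>2m$ this applies to every nonzero projection of the data. On matrices with unit rows, $L$ is continuous and tends to $-\infty$ at the singular ones. Hence it has a maximum.

*Proof of Lemma 4.1.* Write $\widehat g=G*\phi_\beta$, where $G$ has variance $V=(1-\sigma^2)\omega^2$. Let $\mathbb E$ refer to the law of $(i,\theta)$ given by $\phi_\beta(y_i-\theta)G(d\theta)/\{T\widehat g(y_i)\}$, and put $\xi=(y_i-\theta)/\beta$. The index $i$ is uniform, and $\theta$ has law $D\,dG$, where

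$$D(\theta)=\frac1T\sum_i\frac{\phi_\beta(y_i-\theta)}{\widehat g(y_i)}.$$

Differentiating $\widehat g$ gives $\widehat\psi(y_i)=\mathbb E(\xi\mid i)/\beta$ and $\gamma=1-\mathbb E\xi^2\le1$.

For $t\ge0$ replace $G$ by $G_t=(1-t)G+t\delta_\theta$, and $\beta$ by $\beta\{\mathrm{var}(G_t)/V\}^{1/2}$. This preserves the constraint. The derivative of the loglikelihood at $t=0$ is nonpositive, which says that

$$D(\theta)\le Q(\theta):=1+\frac\gamma2(x^2-1),\qquad x=\frac{\theta-\mu}{\sqrt V},\quad\theta\in\mathbb R. \tag{5}$$

Since $D>0$ everywhere, $\gamma\ge0$. This proves (i), and shows that $Q\ge(1+\gamma x^2)/2$.

Both $D$ and $Q$ have $G$-integral one, so $G$ is concentrated on $\{D=Q\}$. This set is finite, because $Q-D$ is analytic and is positive for large $|\theta|$. Taking $\theta=y_i$ in (5) gives (iii).

Let $m_k=\int x^k\,dG$. Cauchy-Schwarz gives $m_3^2=\{\int x(x^2-1)\,dG\}^2\le m_4-1$. Under $Q\,dG$, therefore,

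$$\mathrm{var}(\theta)/V=1+\frac\gamma2(m_4-1)-\frac{\gamma^2}4m_3^2\ge1.$$

So $y_i=\theta+\beta\xi$ has standard deviation at least $\sqrt V-\beta\ge(1-2\sigma)\omega$. Since $Q\ge1/2$, the event $|\theta-\mu|\le2\omega$ has probability at least $3/8$. The event $\beta|\xi|>\omega$ has probability at most $\sigma^2\le1/16$. This proves (ii).

At an atom $\theta$ of $G$, (5) gives, for all real $t$,

$$\mathbb E(e^{t\xi-t^2/2}\mid\theta)=\frac{D(\theta+\beta t)}{D(\theta)}\le\frac{Q(\theta+\beta t)}{Q(\theta)}=1+a_1t+a_2t^2.$$

The lower bound on $Q$ and $\beta/\sqrt V\le2\sigma$ yield $|a_1|\le2\sigma\sqrt\gamma$ and $0\le a_2\le\gamma$. Expanding at $t=0$, and then taking $t=\pm1$, we obtain

$$|\mathbb E(\xi\mid\theta)|\le2\sigma\sqrt\gamma,\qquad\mathbb E(\xi^2-1\mid\theta)\le2\gamma,\qquad\mathbb E|\xi|^3\le C.$$

As $\mathbb E(\xi^2-1)=-\gamma$, it follows that $\mathbb E|\mathbb E(\xi^2-1\mid\theta)|\le5\gamma$. Taylor's formula gives

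$$P_T(v\widehat\psi-v')=\beta^{-1}\mathbb E\{v(\theta)\xi\}+\mathbb E\{v'(\theta)(\xi^2-1)\}+O(\beta\|v''\|_\infty),$$

and (iv) follows. □

We record a consequence of (ii) under (C1). The sources have densities, so $P(|b\cdot S-\mu|\le t)\to0$ as $t\to0$, uniformly in $\mu$ and $|b|\ge1$. Slabs form a Glivenko-Cantelli class, and the sample covariance matrix tends to $I$. Hence there is $c_0>0$ such that, almost surely for large $T$,

$$c_0\le\omega\le1/c_0\quad\text{for every fit to }(b\cdot S_i)_{i\le T}\text{ with }1\le|b|\le2. \tag{6}$$

## Appendix C: Proof of Theorem 3.1 in Section 3

*Proof.* We use a likelihood ratio bound in the manner of Wong and Shen (1995), applied to a family of histograms. Fix $\epsilon\in(0,1)$. The statements below hold almost surely for large $T$.

Let $B$ be $\widehat W$ with its rows $b_j$ scaled to unit length. Let $g_j$ be the corresponding fit to $(b_j\cdot S_i)_i$, and put $\widehat p(x)=|\det B|\prod_jg_j(b_j\cdot x)$.

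*Step 1: a lower bound.* The density $g_j^0=(1-t)f_j*\phi_\beta+t\phi_1$, with $t,\beta\in(0,1)$ fixed, is allowed in $\ell$ for large $T$. Since $g_j^0\ge t\phi_1$, Fatou's lemma gives

$$\liminf_{\beta\to0}\int f_j\log g_j^0\ge\int f_j\log f_j+\log(1-t).$$

Choose $t$ and $\beta$ small and compare $\widehat p$ with $\prod_jg_j^0$. The strong law and $e_T=o(T)$ give

$$\sum_i\log(\widehat p/p)(S_i)\ge-\epsilon T. \tag{7}$$

By (6), $g_j\le C/\sigma$. Thus (7), (C2) and $T\sigma\to\infty$ imply $|\det B|\ge c\sigma^m\ge T^{-m}$.

*Step 2: reduction to histograms.* Put $\delta=\epsilon c_0\sigma$. Round the entries of $B$ to multiples of $T^{-m-2}$, giving $B'$ with rows $b_j'$. Since $\max_i|S_i|=O(\sqrt T)$, we have $|(b_j-b_j')\cdot S_i|\le\delta$ and $|\det B/\det B'|\le1+\epsilon$.

Divide the line into cells $[k\delta,(k+1)\delta)$. On each cell let $\bar g_j$ equal the supremum of $g_j$ over the $\delta$-neighborhood of that cell. Then $\bar g_j\ge g_j$. If $\beta_j\ge c_0\sigma$ is the bandwidth of $g_j$, then

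$$c_j:=\int\bar g_j\le\int\sup_{|t|\le2\delta}\phi_{\beta_j}(x+t)\,dx=1+4\delta\phi_{\beta_j}(0)\le1+2\epsilon.$$

Let $\pi_j$ be the histogram density of $(b_j'\cdot S_i)_i$ on these cells, and put $p^*(x)=|\det B'|\prod_j\pi_j(b_j'\cdot x)$. Using $g_j(b_j\cdot S_i)\le\bar g_j(b_j'\cdot S_i)$ and writing $\mathrm{KL}$ for Kullback-Leibler divergence, we get

$$\sum_i\log\frac{\widehat p}{p}(S_i)\le\sum_i\log\frac{p^*}p(S_i)+(2m+1)\epsilon T-T\sum_j\mathrm{KL}(\pi_j,\bar g_j/c_j). \tag{8}$$

*Step 3: counting.* For each $j$, the absolute cell indices of the $T$ observations sum to at most $N=\lceil3T/\delta\rceil$. The positive indices and the negative indices form two integer partitions, which together determine $\pi_j$. An integer at most $N$ has at most $e^{3\sqrt N}$ partitions, and $\sqrt N=o(T)$ because $T\sigma\to\infty$. There are polynomially many matrices $B'$. So $p^*$ belongs to a nonrandom family of $e^{o(T)}$ densities.

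For each fixed density $p^*$, Markov's inequality applied to $\prod_i(p^*/p)^{1/2}(S_i)$ gives

$$P\Big\{\sum_i\log(p^*/p)(S_i)>\epsilon T-T\|\sqrt{p^*}-\sqrt p\|_2^2\Big\}\le e^{-\epsilon T/2}.$$

A union bound and the Borel-Cantelli lemma, together with (7) and (8), yield

$$\|\sqrt{p^*}-\sqrt p\|_2^2+\sum_j\mathrm{KL}(\pi_j,\bar g_j/c_j)\le(2m+3)\epsilon. \tag{9}$$

*Step 4: identification.* By (9), the image of $p$ under $B'$ is within $C\sqrt\epsilon$ of a product law in total variation. So for any limit point $B_\infty$ of $B$, the characteristic function of $B_\infty S$ is within $C\sqrt\epsilon$ of the product of its marginal characteristic functions. Letting $\epsilon\to0$ along a sequence and applying Theorem 2.1, we find that $B_\infty$ is a signed permutation. After rearranging rows, $B\to I$, and hence $\widehat W\to I$.

By (9) and Pinsker's inequality, $g_j$ is within $C\sqrt\epsilon$ in $L^1$ of the density of $b_j'\cdot S$. That density tends to $f_j$ in $L^1$, so $g_j\to f_j$ in $L^1$. Lemma 4.1(ii) gives $\limsup\mathrm{var}(g_j)\le1$. Thus the mean of $g_j$ tends to zero by uniform integrability, and its variance tends to one by Fatou's lemma. The claims for $\widetilde W$ and $\widehat f_j$ follow. □

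## Appendix D: Proof of Theorem 4.2 in Section 4

*Proof.* Fix $\kappa'\in(\kappa,\kappa_q)$ and put $\tau=T^{-\kappa'}$. Choose an integer $k_0\ge2$ with

$$\kappa'\{3+2/q+5/(k_0-1)\}<1. \tag{10}$$

Let $\mathcal U$ consist of the $C^{k_0}$ functions $u$ with $\|u^{(k)}\|_\infty\le\tau^{-k-1}$ for $0\le k\le k_0$. For $|h|\le1$, let $P_h$ be the law of $s+h\cdot z$ and let $\|\cdot\|_h$ be its $L^2$ norm. Applying (2) conditionally on $z$ gives

$$|P_hF'|\le\sqrt J\,\|F\|_h \tag{11}$$

for bounded $C^1$ functions $F$ with bounded derivative.

*Step 1: a variance bound.* For $u\in\mathcal U$ put $N_k=\tau^k\|u^{(k)}\|_h$. For $1\le k<k_0$, (11) with $F=u^{(k-1)}u^{(k)}$ gives $N_k^2\le N_{k-1}(N_{k+1}+\sqrt J)$. So $M_k=\max(1,N_k)$ satisfies $M_k^2\le CM_{k-1}M_{k+1}$. This says that $\log M_k+k^2(\log C)/2$ is convex in $k$. Since $M_{k_0}\le1/\tau$, we obtain $M_1\le CM_0\tau^{-1/k_0}$. Therefore

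$$P_h(u')^2+P_hu^4\le C\tau^{-2-2/k_0}(1+P_hu^2). \tag{12}$$

*Step 2: a uniform law.* We claim that

$$\sup_{u\in\mathcal U,\,|h|\le1}\frac{|(P_{T,h}-P_h)u'|+|(P_{T,h}-P_h)u^2|}{1+P_hu^2}\to0\quad\text{in probability.} \tag{13}$$

Both $u'$ and $u^2$ are bounded by $\tau^{-2}$. By (12) and Bernstein's inequality, for fixed $(u,h)$ the ratio exceeds $\epsilon$ with probability at most $4\exp(-c_\epsilon T\tau^{2+2/k_0})$.

Put $R=\tau^{-2/q}\log T$. The functions $x\mapsto\tau u(\tau x)$ have derivatives of orders $0,\ldots,k_0$ bounded by one. On a unit interval, the unit ball of $C^k$ has uniform $t$-entropy at most $Ct^{-1/k}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Apply this to the rescaled functions and their first derivatives on $[-2R/\tau,2R/\tau]$. We obtain a $\tau^3$-net in the $C^1$ norm, with centers in the class, whose log cardinality is at most $C(R/\tau)\tau^{-3/(k_0-1)}$. Take also a $T^{-2}$-net for $h$.

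By (10), the union bound over these nets tends to zero. Replacing $(u,h)$ by its neighbor in the nets changes $u'(s+h\cdot z)$ and $u^2(s+h\cdot z)$ by at most

$$C\tau+C\tau^{-3}RT^{-2}+2\tau^{-2}1\{|S|>R\}.$$

By (C4), the expectation of this bound tends to zero. This proves (13).

*Step 3: the norm of the fitted score.* Let $\widehat g$ be a fit to $y(h)$ with bandwidth $\beta$. By (6), $\beta$ is of exact order $\sigma$. Lemma 4.1(ii) and (iii), with $\max_i|S_i|=O(\sqrt T)$, give $\widehat g(y_i)\ge\phi_\beta(0)T^{-3}$ for large $T$. Following the regularization idea of Jiang and Zhang (2009), put

$$\eta=\phi_\beta(0)T^{-5},\qquad u=-\widehat g'/(\widehat g+\eta),\qquad\Lambda=\sqrt{\log T}/\beta.$$

Treating $|x|\le5\beta\sqrt{\log T}$ and its complement separately shows that $|\phi_\beta^{(k)}(x)|\le C_k\Lambda^k\{\phi_\beta(x)+\eta\}$. Mixing gives $|\widehat g^{(k)}|\le C_k\Lambda^k(\widehat g+\eta)$, and hence $\|u^{(k)}\|_\infty\le C_k\Lambda^{k+1}$. Since $\Lambda\tau\to0$, we have $u\in\mathcal U$ for large $T$.

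At a sample point, $\lambda=\widehat g/(\widehat g+\eta)$ lies in $[1-T^{-2},1]$. Moreover $u=\lambda\widehat\psi_h$ and $u'-u^2=\lambda(\widehat\psi_h'-\widehat\psi_h^2)$. This proves the bound on $\max_i|\widehat\psi_h|$. It also shows that $u^2-\widehat\psi_h^2$ and $u'-\widehat\psi_h'$ are uniformly $o(1)$ on the sample.

Put $x=\|u\|_h$. By (13), Lemma 4.1(i) and (11),

$$x^2-o_P(1)(1+x^2)\le P_{T,h}\widehat\psi_h^2\le P_{T,h}\widehat\psi_h'\le\sqrt J\,x+o_P(1)(1+x^2).$$

Hence $x\le\sqrt J+o_P(1)$. Uniformly in $|h|\le1$, it follows that

$$P_{T,h}\widehat\psi_h^2\le J+o_P(1),\qquad\gamma\le\beta^2\{J+o_P(1)\}=o_P(1). \tag{14}$$

*Step 4: the limit.* For $|h|\le r_T$, Lemma 4.1(iv), (14) and (2) give

$$P_{T,h}(v\widehat\psi_h)=P_{T,h}v'+o_P(1)=E(v\psi)(s)+o_P(1).$$

Also $P_{T,h}v^2=Ev^2(s)+o_P(1)$. Therefore

$$0\le P_{T,h}(\widehat\psi_h-v)^2=P_{T,h}\widehat\psi_h^2-J+E(\psi-v)^2(s)+o_P(1).$$

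With (14), this gives the first claim. It gives the second because $C_c^\infty$ is dense in $L^2(f)$. □

## Appendix E: Proof of Theorem 3.2 in Section 3

Keep the notation of Appendix D. Put $\rho=\rho(h)=1+\sqrt T|h|$ and $\bar z=z1\{|z|\le T^{1/q}\}$. Write $\|\cdot\|$ for the $L^{2m}$ norm of a random variable.

We use two consequences of Bernstein's inequality for independent variables $U_i$ with $|U_i|\le K$:

$$\Big\|\sum(U_i-EU_i)\Big\|\le C\Big\{\Big(\sum EU_i^2\Big)^{1/2}+K\Big\}, \tag{15}$$

$$\Big\|\Big(\sum U_i-2\sum EU_i\Big)_+\Big\|\le CK\quad\text{if all }U_i\ge0. \tag{16}$$

**Lemma E.1.** *Fix $|h|\le1$ and $\epsilon>0$. Let $a_1,\ldots,a_T$ be measurable functions of the whole sample $y(h)$, with $\sum_ia_i^2\le T\epsilon^2$ and $\max_i|a_i|\le T^{\kappa'}$. There are constants, independent of $h$, $\epsilon$ and the $a_i$, such that*

$$Z=\Big(\Big|\sum_ia_i\bar z_i\Big|-C_0\epsilon\sqrt T\rho\Big)_+\quad\text{satisfies}\quad\|Z\|\le C\sqrt T(\epsilon\rho^{2/3}+T^{-c}\rho).$$

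*Proof.* It suffices to treat one coordinate $\zeta$ of $\bar z$. Let $\nu$ be the law of $z$ and $g$ the density of $s+h\cdot z$. Given $y(h)$, the $z_i$ are independent, with laws $w(y_i,z)\nu(dz)$, where $w(y,z)=f(y-h\cdot z)/g(y)$. Define

$$K_i=\int\zeta^2\{\sqrt{w(y_i,z)}-1\}^2\nu(dz)\le2T^{2/q}.$$

By (C3), $\int\{\sqrt{f(y-x)}-\sqrt{f(y-x')}\}^2dy\le J(x-x')^2/4$. Convexity of squared Hellinger distance then gives

$$\int\{\sqrt{f(y-x)}-\sqrt{g(y)}\}^2dy\le J(x^2+|h|^2)/4.$$

Take $x=h\cdot z$, multiply by $\zeta^2$ and integrate. Since fourth moments are finite,

$$\sum_iEK_i\le CT|h|^2\le C\rho^2. \tag{17}$$

We have $|E\zeta|\le CT^{-(q-1)/q}\le CT^{-1/2}$. Factoring $w-1=(\sqrt w-1)(\sqrt w+1)$, and using $w\le2+2(\sqrt w-1)^2$, we find

$$|E(\zeta_i\mid y_i)|\le CT^{-1/2}+2\sqrt{K_i},\qquad E(\zeta_i^2\mid y_i)\le2+2K_i.$$

Apply (15) conditionally on $y(h)$, and then (16) and (17) to $\sum_iK_i$. This gives

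$$\Big\|\sum_ia_i\{\zeta_i-E(\zeta_i\mid y_i)\}\Big\|\le C\{\epsilon\sqrt T+T^{\kappa'}(\rho+T^{1/q})\}.$$

For the conditional mean, split the indices according to whether $K_i\le\rho^{4/3}$:

$$\sum_i|a_iE(\zeta_i\mid y_i)|\le C\epsilon\sqrt T+2\epsilon\sqrt T\Big(\sum_iK_i1\{K_i\le\rho^{4/3}\}\Big)^{1/2}+2T^{\kappa'}\sum_i\sqrt{K_i}\,1\{K_i>\rho^{4/3}\}.$$

By (16) and (17), the square root in the second term is at most $C\rho$ plus a variable of norm at most $C\rho^{2/3}$. The last sum has mean at most $C\rho^{4/3}$, so by (16) its norm is at most $C(\rho^{4/3}+T^{1/q})$.

Finally, $\rho\le2\sqrt T$ and $\kappa'<\min(1/3,\,1/2-1/q)$. Hence $T^{\kappa'}(\rho^{4/3}+T^{1/q})\le CT^{1/2-c}\rho$. □

*Proof of Theorem 3.2.* Define

$$\mathcal R(h)=\ell\{y(h)\}-\ell\{y(0)\}+h\cdot\sum_i\psi(s_i)z_i+\frac T2J|h|^2.$$

We first show that

$$\sup_{|h|\le r_T}\frac{|\mathcal R(h)|}{1+T|h|^2}\to0\quad\text{in probability.} \tag{18}$$

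By enlarging $r_T$, we may assume that $r_T=2^{l_T}/\sqrt T\to0$ for integers $l_T\ge0$.

*Step 1: the gradient.* Choose the fit as a measurable function of the sample. The map $h\mapsto\ell\{y(h)\}$ is locally Lipschitz. At each $h$, it is touched from below by the loglikelihood of the density fitted at that $h$. Its gradient therefore equals $-\sum_i\widehat\psi_h\{y_i(h)\}z_i$ wherever it exists.

Fix $\epsilon>0$ and $v\in C_c^\infty$ with $E(\psi-v)^2(s)<\epsilon^2$. Put $a_i(h)=(\widehat\psi_h-v)\{y_i(h)\}$ if this vector satisfies the two bounds in Lemma E.1, and $a_i(h)=0$ otherwise. These are functions of $y(h)$. Let $Z(h)$ be the resulting variable in Lemma E.1. It is jointly measurable in $h$ and the data.

By Theorem 4.2, with probability tending to one the two bounds hold for all $|h|\le r_T$. Since $TP(|z|^q>T)\to0$, with probability tending to one we also have $\bar z_i=z_i$ for all $i$.

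Taylor's formula and the law of large numbers give, uniformly in $|h|\le r_T$,

$$\sum_iv\{y_i(h)\}z_i=\sum_iv(s_i)z_i+T\{Ev'(s)\}h+o_P(T|h|).$$

By (2), $|Ev'(s)-J|\le\epsilon\sqrt J$. The variable $U=T^{-1/2}|\sum_i(v-\psi)(s_i)z_i|$ has $EU\le C\epsilon$. Thus, with probability tending to one, for almost every $|h|\le r_T$,

$$|\nabla\mathcal R(h)|\le\{C\epsilon+U+o_P(1)\}\sqrt T\rho(h)+Z(h), \tag{19}$$

where the $o_P(1)$ term does not depend on $h$.

*Step 2: uniformity.* Controlling a likelihood field by moments of its derivatives is a classical device (Ibragimov and Has'minskii, 1981). Let $\mathcal B_l$ be the ball of radius $2^l/\sqrt T$ about the origin in $\mathbb R^{m-1}$. Since $2m>m-1$ and $\mathcal R(0)=0$, Morrey's inequality gives

$$\sup_{\mathcal B_l}|\mathcal R|\le C\frac{2^l}{\sqrt T}\Big(\frac1{\mathrm{vol}(\mathcal B_l)}\int_{\mathcal B_l}|\nabla\mathcal R|^{2m}\Big)^{1/(2m)}.$$

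Let $Z_l$ be the same normalized $L^{2m}(\mathcal B_l)$ norm of $Z(\cdot)$. By Jensen's inequality, Fubini's theorem and Lemma E.1,

$$EZ_l\le C\sqrt T\,2^l(\epsilon2^{-l/3}+T^{-c}).$$

The smallest ball $\mathcal B_l$ containing $h$ has $4^l\le4(1+T|h|^2)$. So on the event where (19) holds, the supremum in (18) is at most

$$C\Big\{\epsilon+U+\sum_{l=0}^{l_T}\frac{Z_l}{2^l\sqrt T}\Big\}+o_P(1).$$

The expression in braces has expectation at most $C\epsilon+CT^{-c}\log T$. As $\epsilon$ is arbitrary, (18) follows.

*Step 3: conclusions.* Sum (18) over the rows of $H$. Since $H$ has zero diagonal,

$$\log\det(I+H)=-\frac12\sum_{j\ne k}h_{jk}h_{kj}+O(|H|^3).$$

This proves (a).

The form $\mathcal J$ is positive definite because $J_jJ_k>1$. The quadratic in (a) is maximized at $H^*$, where

$$\sqrt T\,h_{jk}^*=-\frac{J_k\Delta_{jk}-\Delta_{kj}}{J_jJ_k-1}=O_P(1).$$

By Theorem 3.1 we may write $\widehat W=\widehat D(I+\widehat H)$, where $\widehat D\to I$ is diagonal and $\widehat H\to0$ has zero diagonal. Choose $r_T\to0$ so slowly that $|\widehat H|$ and $|H^*|$ are at most $r_T$ with probability tending to one. Then (a) and $L(I+\widehat H)\ge L(I+H^*)-e_T$ give

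$$T\mathcal J(\widehat H-H^*)\le o_P(1)(1+T|\widehat H|^2+T|H^*|^2).$$

Hence $\sqrt T(\widehat H-H^*)\to0$ in probability.

The sample variance normalization now gives $\widehat D_{jj}^{-2}=T^{-1}\sum_is_{ij}^2+O_P(1/T)$. Together these facts yield the expansion in (b). An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23), so Proposition 2.2 completes (b).

By (a), $2\{L(\widehat W)-L(I)\}=T\mathcal J(H^*)+o_P(1)$. The vector $(\Delta_{jk})$ is asymptotically normal, and by Appendix A its covariance is the matrix of $\mathcal J$. This proves (c). Part (d) follows from Theorem 4.2 at the rows of $\widehat H$, since $\widehat D\to I$. □

## Appendix F: Proof of Corollary 3.3 in Section 3

*Proof.* Let $d=d_T\le\sigma$, and let $g=G*\phi_\sigma\in\mathcal F_\sigma$ be one of the densities in a maximizer of (4). By Lemma 4.1, $G$ has finite support.

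For $0<t\le1$, draw $\theta$ from $G$ and round $t\theta$ at random, without bias, to its two neighbors in $d\mathbb Z$. Call the resulting law $G_t$. It has mean zero. Its variance is continuous in $t$ and lies between $t^2(1-\sigma^2)$ and $t^2(1-\sigma^2)+d^2/4$. So for some $t$ with $1-d^2\le t^2\le1$ the variance equals $1-\sigma^2$, and then $G_t*\phi_\sigma\in\mathcal F_\sigma$.

Jensen's inequality for the rounding, and $t\le1$, give for every $x$

$$t\,(G_t*\phi_\sigma)(tx)\ge t\,e^{-d^2/(8\sigma^2)}\int\phi_\sigma\{t(x-\theta)\}\,G(d\theta)\ge e^{-d^2/\sigma^2}g(x).$$

Replace $g$ by $G_t*\phi_\sigma$, multiply the corresponding row of $W$ by $t$, and do the same for every row. This lowers (4) by at most $mTd^2/\sigma^2$. The estimate in the corollary is therefore an $e_T$-maximizer with $e_T=mTd_T^2/\sigma_T^2+o(1)$. □
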